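# The Price of Using a Network to Correct for Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much precision is lost when a treatment effect is estimated from a sparse network instead of from the confounder itself. We study networks of bounded mean degree $d$, where no embedding recovers the confounder. The confounding is weak, but its bias dominates the sampling error. Suppose that expected degrees are constant, and that the confounder acts through eigenfunctions of the link kernel with distinct eigenvalues $\lambda_1,\dots,\lambda_R$. Then correlations along paths estimate the effect with the observed-confounder variance multiplied by
$$\prod_{r=1}^R\max\Big\{1,\frac{1}{d\lambda_r^2}\Big\}.$$
This factor is asymptotically minimax among all estimators in the inner-product model with binary attributes, at every degree. For general kernels it is minimax at small and at large degree. Thus a network can be as good as the confounder even though a positive fraction of its members have no links, and the boundary is the Kesten–Stigum threshold. Above the threshold, the estimator need not know the kernel. We also give the factor for heterogeneous degrees.

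## 1 Introduction

We study the statistical cost of replacing an unobserved confounder by a network. Veitch, Wang and Blei [VWB19] proposed to embed the network, predict each unit's treatment and outcome from its embedding, and insert the predictions into a robust estimator. If the predictions converge fast enough, their estimator has the variance it would have if the relevant latent attributes were observed. In that case the replacement costs nothing.

When each person has a bounded number of friends, the predictions do not converge at all. How many units observed through the network are then worth one unit whose confounder is observed?

**Example 1.1.** People have 25 friends on average. Three hidden binary traits influence both the use of a drug and health. The traits have correlations $0.3$, $0.1$ and $0.05$ between friends. One study measures the traits, and a second records only the friendships. When the confounding is weak, our results say that the second study needs asymptotically $1\times4\times16=64$ times as many subjects to guarantee the same precision. The first trait costs nothing, and the costs of the other two multiply.

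The method rests on the fact that confounding is shared along links, while the treatment effect is not. The covariance between one person's treatment and the outcome of someone $k\ge1$ links away is a sum of exponentials in $k$. Extrapolating it to $k=0$ gives the part of the within-person covariance that is due to confounding. The best extrapolation solves an extremal problem for analytic functions, whose solution is a Blaschke product. The main work is to show that no other feature of the network helps.

We make three contributions:

- an estimator with an explicit variance formula for networks of bounded mean degree;
- a matching minimax lower bound, including the constant, over all estimators;
- an estimator that reaches the observed-confounder variance above the Kesten–Stigum threshold without knowing the kernel.

## 2 Related Work

**Networks as proxies.** The closest work is [VWB19]. Other methods adjust for estimated latent positions [MS23, HL26] or match units with similar links [Aue22]. Their guarantees require the information about each unit to grow. Liu [Liu26] points out that latent positions cannot be estimated consistently at bounded degree. Starck [Sta25] allows bounded degree by letting homophily strengthen with the sample size, so that friends become nearly identical. For general learned representations, [AF+26] obtain efficiency when both representation errors vanish. Here the degree and the homophily are fixed, and a fixed share of the confounder remains unpredictable. We know of no earlier efficiency bound for this setting.

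**Neighbors as negative controls.** Egami and Tchetgen Tchetgen [ET24] use the variables of other units in a network as negative controls, and our estimating equations are of this kind. Separating a unit-level effect from a correlated confounder is also the theme of spatial confounding [Pac10, Hua26]. The jump of a covariance function at distance zero is the "nugget" of geostatistics. Our contribution is to find the best use of all distances and to prove that it cannot be improved.

**The Kesten–Stigum threshold.** The condition $d\lambda^2>1$ [KS66] governs community detection [MNS15, Mas14] and known methods for learning sparse graphons [ALS20]. Self-avoiding paths were used for detection in [Mas14]. Our lower bound builds on the second moment calculation of [MNS15]. It also uses the idea of identifying a likelihood ratio by accounting for its whole second moment [Jan95].

**Minimax linear estimation.** The duality between a best linear estimator and a hardest one-dimensional submodel is classical [Don94]. So is the extremal property of Blaschke products [Gar81].

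## 3 Setup

There are $n$ independent, identically distributed units. Unit $i$ has latent attributes $Z_i=(U_i,X_i)$ and observations $O_i=(T_i,Y_i)$, with $T_i\in\{0,1\}$ and $|Y_i|\le1$. The confounder is $X$. The variable $U$ is independent of $(X,O)$ and collects traits, such as popularity, that affect only the network.

Given the units, each pair is linked independently with probability $W(Z_i,Z_j)/n$, where
$$W(z,z')=H(u,u')\,K(x,x'),\qquad \mathbb E\,K(x,X)=1\ \text{ for all }x.$$
The kernels $H\neq0$ and $K$ are fixed, bounded, symmetric and nonnegative. The normalization says that the confounder affects whom one befriends, but not how many friends one expects to have. We observe the network and $O_1,\dots,O_n$.

We identify each kernel with its integral operator, and put
$$N_k=\langle 1,H^k1\rangle,\qquad d=N_1,\qquad \rho=\|H\|_{\rm op}.$$
Thus $N_k$ is the limiting mean number of paths of length $k$ from a unit, and $N_0=1$. If all units have expected degree $d$, then $N_k=d^k$ and $\rho=d$.

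**Example 3.1 (attribute graphs).** Let $X=(x_1,x_2,\dots)$ be a finite or infinite list of independent uniform signs, and let
$$K(x,x')=\prod_r(1+\lambda_rx_rx_r'),\qquad 0<|\lambda_r|<1,\quad \sum_r|\lambda_r|<\infty .$$
This is a multiplicative attribute graph [KL12]. Attribute $x_r$ is an eigenfunction with eigenvalue $\lambda_r$, its correlation between friends. For constant $H$ and positive $\lambda_r$, the log probability of a link is a constant plus an inner product of latent vectors. This is the sparse form of the edge model used for training in [VWB19].

Write $g(x)=\Pr(T=1\mid X=x)$ and $Q(t,x)=\mathbb E[Y\mid T=t,X=x]$. Assuming $\mathbb E[g(1-g)]>0$, our target is
$$\psi=\frac{\mathbb E\operatorname{Cov}(T,Y\mid X)}{\mathbb E\operatorname{Var}(T\mid X)}
=\frac{\mathbb E[g(1-g)\{Q(1,X)-Q(0,X)\}]}{\mathbb E[g(1-g)]}.$$
When $X$ contains all confounders, this is the overlap-weighted average treatment effect. It equals the average treatment effect when the effect is constant, as in the simulations of [VWB19].

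Fix a finite set $\Lambda\subset(-1,1)\setminus\{0\}$ of eigenvalues of $K$. Call a function of $x$ *linear* if it is a constant plus a combination of eigenfunctions with eigenvalues in $\Lambda$. These are the linear predictors on the corresponding population spectral embedding.

**Assumption 1.** Either (i) $g$ is linear, or (ii) $Q(t,x)=\psi t+Q(0,x)$ and $Q(0,\cdot)$ is linear.

Next fix a reference law $P_0$ for $(T,Y)$, with $P_0(T=1)=\pi\in(0,1)$, $\mathbb E_0[Y\mid T=t]=m_t$ and $\operatorname{Var}_0(Y\mid T)=\sigma^2>0$.

**Assumption 2.** For every $x$, the law of $O$ given $X=x$ is within total variation distance $\delta_n$ of $P_0$.

Let $\mathcal P(\delta_n)$ be the class of conditional laws satisfying both assumptions. The regime of interest is
$$n^{-1/4}\ll\delta_n\ll1 .$$
The confounding may vanish arbitrarily slowly, and its bias, which can be of order $\delta_n^2$, dominates the sampling error. With $X$ observed, the efficient asymptotic variance in this regime is
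$$V_0=\frac{\sigma^2}{\pi(1-\pi)}.$$

## 4 Estimation

A *path of length $k$* is an ordered list $(i_0,\dots,i_k)$ of distinct units in which consecutive units are linked. Let $n_k$ be the number of such paths, so $n_0=n$. For a bounded function $V$ of $O$, define
$$\hat C_k(V)=\frac1{n_k}\sum_{(i_0,\dots,i_k)}(T_{i_0}-\bar T)(V_{i_k}-\bar V),$$
where bars denote sample means. With $V_c(x)=\mathbb E[V\mid X=x]-\mathbb EV$, this estimates
$$C_k(V)=\langle T_c,K^kV_c\rangle+\mathbf 1\{k=0\}\,\mathbb E\operatorname{Cov}(T,V\mid X).\tag{4.1}$$

Call a real polynomial $q(s)=\sum_kq_ks^k$ *admissible* if $q(0)=1$ and $q$ vanishes on $\Lambda$. Under Assumption 1, $q(K)$ annihilates either $T_c$ or $(Y-\psi T)_c$. Hence
$$\sum_kq_kC_k(Y-\psi T)=0.\tag{4.2}$$
This suggests the estimator
$$\hat\psi_q=\frac{\sum_kq_k\hat C_k(Y)}{\sum_kq_k\hat C_k(T)} .$$
The statistic $\hat C_k$ averages about $nN_k$ terms, which leads to the definition
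$$M=\inf_{q\text{ admissible}}\ \sum_k\frac{q_k^2}{N_k}.\tag{4.3}$$
We call $M$ the *price* of the network.

**Unknown eigenvalues.** Suppose we know only that $|\Lambda|\le R$ and that $|\lambda|\ge\lambda_0>0$ on $\Lambda$. Fix $L\ge2R$. For each $V\in\{T,Y\}$, choose a sequence $\tilde C_k(V)=\sum_{r=1}^R\gamma_rs_r^k$, with all $|s_r|\geq\lambda_0$, that minimizes
$$\max_{L-2R<k\le L}\sqrt{n_k}\,\big|\hat C_k(V)-\tilde C_k(V)\big|$$
to within an additive error of $1$. Then set
$$\hat\psi_L=\frac{\hat C_0(Y)-\tilde C_0(Y)}{\hat C_0(T)-\tilde C_0(T)}.$$

## 5 Efficiency

Throughout, $\zeta$ is standard normal. The loss $\ell:\mathbb R\to[0,1]$ is any continuous nondecreasing function of $|t|$.

**Theorem 5.1 (attainment).** Let $q$ be admissible and $\delta_n\to0$. Along every sequence of laws in $\mathcal P(\delta_n)$,
$$\sqrt n(\hat\psi_q-\psi)\xrightarrow{d}\mathcal N\Big(0,\ V_0\sum_kq_k^2/N_k\Big).$$
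For any fixed law satisfying Assumption 1(i), however strong the confounding, $\hat\psi_q-\psi=O_P(n^{-1/2})$.

**Theorem 5.2 (lower bound).** There is a universal constant $c_0>0$ for which the following holds. Suppose that $n^{1/4}\delta_n\to\infty$ and that one of these conditions is met:

- (a) $K$ is an attribute kernel and $\Lambda\subseteq\{\lambda_1,\lambda_2,\dots\}$;
- (b) $K$ is arbitrary and $\|H\|_\infty\|K-1\|_\infty^2\le c_0$;
- (c) $K$ is arbitrary and $\rho\lambda^2\ge1$ for all $\lambda\in\Lambda$.

Then every sequence of estimators, even one that knows $H$, $K$ and $P_0$, satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathcal P(\delta_n)}\mathbb E\,\ell\big(\sqrt n(\hat\psi-\psi)\big)\ \ge\ \mathbb E\,\ell\big(\sqrt{MV_0}\,\zeta\big).$$
This remains true if the supremum is restricted to laws satisfying both (i) and (ii).

If also $\delta_n\to0$, the two theorems show that the minimax risk converges to $\mathbb E\,\ell(\sqrt{MV_0}\,\zeta)$.

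**Theorem 5.3 (value of the price).** We have $M=1$ if and only if $\rho\lambda^2\ge1$ for every $\lambda\in\Lambda$. If expected degrees are constant, then
$$M=\prod_{\lambda\in\Lambda}\max\Big\{1,\frac1{d\lambda^2}\Big\}.$$
In the degree-corrected model $H(u,u')=d\,w(u)w(u')$ with $\mathbb Ew=1$, we have $\rho=d\,\mathbb Ew^2$ and
$$M=1+\frac\rho d\bigg(\prod_{\lambda\in\Lambda}\max\Big\{1,\frac1{\rho\lambda^2}\Big\}-1\bigg).$$

**Theorem 5.4 (unknown kernel).** For any fixed law satisfying Assumption 1(i), $\hat\psi_L-\psi=O_P(n^{-1/2})$. If $\rho\lambda_0^2>1$ and $\delta_n\to0$, then
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb E\,\ell\big(\sqrt n(\hat\psi_L-\psi)\big)=\mathbb E\,\ell\big(\sqrt{V_0}\,\zeta\big),$$
where the supremum is over laws in $\mathcal P(\delta_n)$ satisfying (i).

The proofs are in Appendix A.

**Interpretation and significance.** Full efficiency does not require good prediction. Let $\hat g_i$ be any predictor built from the network and the labels of other units. Given all latent variables and all data not involving $i$, unit $i$ is isolated with probability at least $(1-\|W\|_\infty/n)^n$. On that event, $\hat g_i$ equals a function of data independent of $X_i$. Therefore
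$$\mathbb E\big(\hat g_i-g(X_i)\big)^2\ge(1-\|W\|_\infty/n)^n\operatorname{Var}g(X),$$
and the same holds for $Q(t,\cdot)$. When these functions vary by order $\delta_n$, the product of prediction errors is at least of order $\delta_n^2\gg n^{-1/2}$. So the product-rate condition for these functions fails for every held-out embedding. Yet the variance $V_0$ is attainable above the threshold.

The product runs over *distinct* eigenvalues. Any number of equally homophilous traits costs the same as one, whereas traits of different strengths multiply their costs. The limit is therefore not uniform as two eigenvalues merge.

The lower bound can also exclude the $\sqrt n$ rate altogether. Take an attribute graph with infinitely many attributes. Require the coefficients of $x_r$ in $g$ and $Q(0,\cdot)$ to be at most $\epsilon_r>0$ in size, with $\epsilon_r$ decaying as fast as we like. For each finite $\Lambda$, the submodel in our proof eventually obeys this restriction. Since $\lambda_r\to0$, formula (6.1) below makes $M$ arbitrarily large. Hence no estimator is uniformly $\sqrt n$-consistent on this class.

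**Scope.** The exact constant concerns $\delta_n\to0$. At fixed confounding strength we prove the lower bound and the $\sqrt n$ rate, but not a matching constant. Below the threshold, our estimator needs $\Lambda$ to attain $M$. Outside (a)–(c), we prove only that $M$ is attainable. We do not expect it always to be optimal there, since models with many communities can be recovered below the Kesten–Stigum threshold [BMNN16].

## 6 Examples

**One eigenvalue.** For $\Lambda=\{\lambda\}$ and any $H$, the Cauchy–Schwarz inequality solves (4.3). Using paths of length at most $L$, the best variance factor is
$$1+\Big(\sum_{k=1}^LN_k\lambda^{2k}\Big)^{-1},\tag{6.1}$$
and $M$ is its limit as $L\to\infty$.

**Comparison to using friends only.** For constant expected degree, (6.1) gives the following variance factors.

| $d\lambda^2$ | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Friends only ($L=1$) | 5 | 3 | 2 | 1.5 |
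| Paths up to $L=3$ | 4.05 | 2.14 | 1.33 | 1.07 |
| Price $M$ | 4 | 2 | 1 | 1 |

Long paths matter most at the threshold, where they halve the variance.

## A Proofs of the Main Results

### A.1 Path statistics

For bounded functions $v,w$ of $(X,O)$, write $v_X=\mathbb E[v\mid X]$. Let $\Sigma_k(v,w)=\sum v_{i_0}w_{i_k}$, summed over paths of length $k$. Put
$$\tilde T=\frac{T-\pi}{\sqrt{\pi(1-\pi)}},\qquad \tilde Y=\frac{Y-m_T}{\sigma}.$$
Under $P_0$ these are centered and orthonormal, and $\mathbb E_0(\tilde T\tilde Y)^2=1$. Let $S$ be the infinite vector with three blocks
$$\bigg(\frac{\Sigma_k(\tilde T,\tilde Y)}{\sqrt{nN_k}}\bigg)_{k\ge0},\qquad
\bigg(\frac{\Sigma_k(\tilde T,\tilde T)}{\sqrt{2nN_k}}\bigg)_{k\ge1},\qquad
\bigg(\frac{\Sigma_k(\tilde Y,\tilde Y)}{\sqrt{2nN_k}}\bigg)_{k\ge1}.$$
Let $\boldsymbol\zeta$ be a vector of independent standard normals with the same indices. A *test function* is a bounded continuous function of finitely many coordinates.

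We will use the bounds
$$c_H\rho^k\le N_k\le\rho^k\qquad\text{for some }c_H>0.\tag{A.1}$$
For the lower bound, $H$ is compact with a nonnegative kernel, so it has a unit eigenfunction $\phi\ge0$ with eigenvalue $\rho$. This function is bounded because $\phi=H\phi/\rho$. Hence $N_k\ge\langle\phi,H^k\phi\rangle/\|\phi\|_\infty^2$.

**Lemma A.1.**

(a) For fixed $k$, uniformly over the conditional law of $O$, we have $\operatorname{Var}\Sigma_k(v,w)=O(n\|v\|_\infty^2\|w\|_\infty^2)$. For $k\ge1$,
$$\mathbb E\Sigma_k(v,w)=nN_k\langle v_X,K^kw_X\rangle+O(\|v\|_\infty\|w\|_\infty).$$

(b) Under Assumption 2 with $\delta_n\to0$, every test function $F$ satisfies
$$\mathbb E[F(S-\mathbb ES)\mid Z_1,\dots,Z_n]\to\mathbb EF(\boldsymbol\zeta)\quad\text{in probability.}$$

*Proof.* (a) The mean follows by summing over the $n(n-1)\cdots(n-k)$ possible paths. Vertex-disjoint paths give independent terms. Two intersecting paths form a connected graph, which has $j$ vertices and at least $j-1$ edges. Each of the finitely many shapes thus has expected count $O(n^jn^{-(j-1)})=O(n)$.

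(b) Write $v^\circ=v-v_X$. The conditional means of $\tilde T$, $\tilde Y$ and $\tilde T\tilde Y$ tend to zero uniformly. By (a), we change each coordinate of $S-\mathbb ES$ by $o_P(1)$ if we replace the centered sums by $\Sigma_k(v^\circ,w^\circ)$ for $k\ge1$, and by $\sum_i(\tilde T\tilde Y)_i^\circ$ for $k=0$.

Condition on the latent variables and the network. The $O_i$ are then independent, and the new sums have mean zero. The sum for $k=0$ has variance $n(1+o(1))$ and is uncorrelated with the others.

Let $A^{(k)}_{ij}$ count paths of length $k$ from $i$ to $j$. For $k,l\ge1$, the conditional covariance of $\Sigma_k(v^\circ,w^\circ)$ and $\Sigma_l(v'^\circ,w'^\circ)$ is
$$\sum_{i\ne j}A^{(k)}_{ij}A^{(l)}_{ij}\big\{\mathbb E_0[vv']\,\mathbb E_0[ww']+\mathbb E_0[vw']\,\mathbb E_0[wv']+o(1)\big\},$$
with a uniform $o(1)$. Two different paths from $i$ to $j$ form a connected graph containing a cycle, so the expected number of such pairs is $O(1)$. Together with (a), this gives $n^{-1}\sum A^{(k)}_{ij}A^{(l)}_{ij}\to N_k\mathbf 1\{k=l\}$ in probability. The normalized covariance matrix therefore tends to the identity.

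With probability tending to one, all degrees are at most $\log n$. A fixed linear combination of the normalized sums then has $n(\log n)^{O(1)}$ terms of size $O(n^{-1/2})$. Each term shares a unit with $(\log n)^{O(1)}$ others. A joint cumulant vanishes unless its terms are connected through shared units, as in [Jan88]. So the cumulant of order $j\ge3$ is at most $n^{1-j/2}(\log n)^{O(1)}\to0$. This proves conditional normality, and averaging over the network gives (b). ∎

### A.2 Proof of Theorem 5.1

Let $v=T-\mathbb ET$ and $w=V-\mathbb EV$. Since $K1=1$, Lemma A.1(a) shows that $\Sigma_k(v,1)$ and $\Sigma_k(1,w)$ are $O_P(\sqrt n)$. Centering at sample means therefore changes $\Sigma_k(v,w)$ by $O_P(1)$. Also $n_k=nN_k+O_P(\sqrt n)$. Thus, along any sequence of laws,
$$\hat C_k(V)-C_k(V)=\frac{\Sigma_k(v,w)-\mathbb E\Sigma_k(v,w)}{n_k}-C_k(V)\frac{n_k-nN_k}{n_k}+O_P(n^{-1})=O_P(n^{-1/2}).\tag{A.2}$$
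By (4.2),
$$\hat\psi_q-\psi=\frac{\sum_kq_k(\hat C_k-C_k)(Y-\psi T)}{\sum_kq_k\hat C_k(T)}.$$
Under Assumption 1(i), the denominator tends to $\mathbb E\operatorname{Var}(T\mid X)>0$. This proves the claim for a fixed law.

Now let $\delta_n\to0$. The denominator tends to $\pi(1-\pi)$. The second term in (A.2) is zero for $k=0$. For $k\ge1$ it is $o_P(n^{-1/2})$, because $C_k(V)\to0$.

For $V=Y-\psi T$, we have $v\to\sqrt{\pi(1-\pi)}\,\tilde T$ and $w\to\sigma\tilde Y$ uniformly. Lemma A.1(a) allows us to substitute these limits in the centered sum. By part (b), the variables $\sqrt n(\hat C_k-C_k)(Y-\psi T)$ converge jointly to independent centered normals with variances $\sigma^2\pi(1-\pi)/N_k$. The result follows. ∎

### A.3 Proof of Theorem 5.3

Let $\Lambda_-=\{\lambda\in\Lambda:\rho\lambda^2<1\}$.

**Lemma A.2.** We have $1/M=\min\sum_{k\ge0}N_ky_k^2$, where the minimum is over sequences
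$$y_k=\mathbf 1\{k=0\}+\sum_{\lambda\in\Lambda_-}c_\lambda\lambda^k,\qquad c_\lambda\in\mathbb R.\tag{A.3}$$

*Proof.* Give polynomials the norm $(\sum q_k^2/N_k)^{1/2}$. On the subspace vanishing on $\Lambda$, the functional $q\mapsto q_0$ has norm $M^{-1/2}$. By the Hahn–Banach and Riesz theorems, $1/M$ is the minimum of $\sum N_ky_k^2$ over all $y$ such that $\sum y_kq_k=q_0$ on that subspace. Every sequence (A.3) satisfies this constraint.

Conversely, apply the constraint to $s^j\prod_{\lambda\in\Lambda}(s-\lambda)$ for all $j\geq0$. The resulting linear recurrence gives $y_k=\mathbf 1\{k=0\}+\sum_{\lambda\in\Lambda}c_\lambda\lambda^k$. If $\sum N_ky_k^2<\infty$, then $\rho^{k/2}y_k\to0$ by (A.1). By Vandermonde inversion, for $k\ge1$ each $c_\lambda\lambda^k$ is a fixed linear combination of $y_k,\dots,y_{k+|\Lambda|-1}$. Hence $c_\lambda=0$ whenever $\rho\lambda^2\ge1$. ∎

If $\Lambda_-$ is empty, the lemma gives $M=1$. If $\lambda\in\Lambda_-$, then (6.1) and (A.1) give $M>1$.

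Suppose next that $N_k=\rho^k$. Write $\theta_\lambda=\sqrt\rho\,\lambda$, and set
$$y(s)=1+\sum_{\lambda\in\Lambda_-}\frac{c_\lambda}{1-\theta_\lambda s},\qquad
B(s)=\prod_{\lambda\in\Lambda_-}\frac{\theta_\lambda-s}{1-\theta_\lambda s}.$$
In $L^2$ of the unit circle with normalized measure, $\|y\|^2=\sum N_ky_k^2$ and $\|B\|=1$. Moreover,
$$\langle y,B\rangle=B(0)+\sum_\lambda c_\lambda B(\theta_\lambda)=B(0),$$
so $\|y\|\ge|B(0)|$. The function $B(0)B$ has simple poles at the points $1/\theta_\lambda$ and equals $1$ at infinity. It is therefore of the form $y$, and it attains equality. Thus $1/M=B(0)^2=\prod_{\Lambda_-}\rho\lambda^2$.

In the degree-corrected model, $N_k=(d/\rho)\rho^k$ for $k\ge1$. The objective in (4.3) is then $1+(\rho/d)\sum_{k\ge1}q_k^2/\rho^k$, and the formula follows from the previous case. ∎

### A.4 Proof of Theorem 5.2

**Step 1: a hardest submodel.** Take a minimizer $y$ in Lemma A.2. For each $\lambda\in\Lambda_-$, choose a unit eigenfunction $\phi_\lambda$ of $K$. In case (a), choose an attribute $x_r$. These functions are bounded, centered and orthonormal. Fix $a>0$, and for $h\in\mathbb R$ put
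$$u=a\sum_{\lambda\in\Lambda_-}\phi_\lambda,\qquad f=\frac ha\sum_{\lambda\in\Lambda_-}c_\lambda\phi_\lambda .$$
Let the law of $O$ given $X=x$ have $P_0$-density
$$p_h=\big\{1+n^{-1/4}u(x)\tilde T\big\}\big\{1+\tilde Y\big(n^{-1/2}h\tilde T+n^{-1/4}f(x)\big)\big\}.$$
This is a density for large $n$, since $\mathbb E_0[\tilde Y\mid T]=0$. It satisfies both (i) and (ii), with
$$\psi=m_1-m_0+h\sqrt{V_0/n}.$$
It belongs to $\mathcal P(\delta_n)$ for large $n$. Its average over $x$ is
$$\bar p=1+n^{-1/2}hy_0\,\tilde T\tilde Y .$$

Let $\mathbb P_h$ be the law of the data. By Lemma A.1, $S$ converges in finite-dimensional distributions to $\mu(h)+\boldsymbol\zeta$. The coordinate of $\mu(h)$ for $k=0$ is $hy_0$. For $k\ge1$, its three coordinates are
$$\sqrt{N_k}\,\langle u,K^kf\rangle,\qquad \sqrt{N_k/2}\,\langle u,K^ku\rangle,\qquad \sqrt{N_k/2}\,\langle f,K^kf\rangle.\tag{A.4}$$
This vector is square summable by (A.1).

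**Step 2: reduction to a single averaging step.** We will show that $S$ is asymptotically sufficient. For sequences of laws, write $\mathbb P\preceq\mathbb P'$ if, for each $\epsilon>0$, some test function $F$ satisfies
$$\limsup_n\|\mathbb P-F(S)\,\mathbb P'\|_1\le\epsilon,$$
where $\|\cdot\|_1$ is the total variation norm. This relation is transitive: choose $F$ for the first comparison, and then use accuracy $\epsilon/(1+\|F\|_\infty)$ in the second.

Let $\mathbb P_*$ have the same network law, with observations drawn from $P_0$ independently of the network. We claim that
$$\mathbb P_h\preceq\mathbb P_*.\tag{A.5}$$
If $p_h$ is replaced by $\bar p$, the likelihood ratio to $\mathbb P_*$ is $\exp\{hy_0S_0-h^2y_0^2/2+o_P(1)\}$, where $S_0$ is the coordinate for $k=0$. It is bounded in $L^2$, so the claim holds for that law. This settles (A.5) in case (c), where $p_h=\bar p$.

In the other cases, we pass from $p_h$ to $\bar p$ by averaging the density while keeping the network law fixed. In case (b), average over all of $X$ at once. In case (a), average over the chosen attributes one at a time. It suffices to prove $\mathbb P\preceq\mathbb P'$ for the laws before and after one such step.

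Write $Z=(Z',\xi)$, where $\xi$ is the part being averaged. Then $W=W'\otimes(1+D)$, where the kernel $D$ has mean zero in each argument, and
$$\|W'\|_{\rm op}=\rho,\qquad \langle1,W'^k1\rangle=N_k.$$
In case (a), $D(\xi,\tilde\xi)=\lambda\xi\tilde\xi$ with $\rho\lambda^2<1$. In case (b), $W'=H$ and $D=K-1$.

The densities before and after the step satisfy
$$p=p'(1+n^{-1/4}e_n),\qquad e_n\to u_1(\xi)\tilde T+f_1(\xi)\tilde Y\ \text{ uniformly},$$
where $u_1,f_1$ are the terms of $u,f$ that involve $\xi$. The function $e_n$ has mean zero over $\xi$, and also over $O\sim p'$.

The limiting means $\mu,\mu'$ of $S$ under $\mathbb P,\mathbb P'$ agree at $k=0$. For $k\geq1$ they are given by (A.4), with the averaged terms removed from $u$ and $f$. Introduce an independent copy $\xi'$ of $\xi$. On the space of $(Z',\xi,\xi')$, define
$$\mathcal W=W'\otimes D\otimes D,\qquad \kappa=u_1(\xi)u_1(\xi')+f_1(\xi)f_1(\xi').$$
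In both cases $\|\mathcal W\|_{\rm op}<1$, provided $c_0<1$. Expanding $\kappa$ gives
$$\begin{aligned}\|\mu-\mu'\|^2&=\tfrac12\sum_{k\ge1}N_k\big\{\langle u_1,D^ku_1\rangle^2+2\langle u_1,D^kf_1\rangle^2+\langle f_1,D^kf_1\rangle^2\big\}\\&=\tfrac12\sum_{k\ge1}\langle\kappa,\mathcal W^k\kappa\rangle.\end{aligned}\tag{A.6}$$

**Step 3: second moments.** Add $Z_1',\dots,Z_n'$ to the data. This can only increase $\|\mathbb P-F(S)\mathbb P'\|_1$. Let $\mathbb Q$ be the law with link probabilities $b_{ij}=W'(Z_i',Z_j')/n$ and observation density $p'$. Let $r_\xi$ be the likelihood ratio of the network given $Z_1,\dots,Z_n$, relative to its law under $\mathbb Q$. Then
$$L'=\frac{d\mathbb P'}{d\mathbb Q}=\mathbb E_\xi\, r_\xi,\qquad
L=\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_\xi\Big[r_\xi\prod_i(1+n^{-1/4}e_{n,i})\Big].$$
Multiplying two copies and integrating over the links and the observations gives
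$$\mathbb E_{\mathbb Q}[L'^2\mid Z']=\mathbb E_{\xi,\xi'}J_n,\qquad \mathbb E_{\mathbb Q}[L^2\mid Z']=\mathbb E_{\xi,\xi'}[J_nI_n],$$
where
$$J_n=\prod_{i<j}\Big\{1+\frac{b_{ij}}{1-b_{ij}}D(\xi_i,\xi_j)D(\xi_i',\xi_j')\Big\},\qquad
I_n=\prod_i\big\{1+n^{-1/2}\kappa_n(Z_i',\xi_i,\xi_i')\big\}.$$
Here $\kappa_n$ is the $p'$-expectation of the product of the two copies of $e_n$. It has mean zero and tends uniformly to $\kappa$. Taylor expansion and the law of large numbers give
$$\log J_n=\frac1n\sum_{i<j}\mathcal W_{ij}-\frac{\|\mathcal W\|_2^2}4+o_P(1),\qquad
\log I_n=\frac1{\sqrt n}\sum_i\kappa_i-\frac{\|\kappa\|_2^2}2+o_P(1).$$

Take a complete orthonormal eigenbasis of $\mathcal W$. Let $\beta_m$ be the eigenvalues, and let $\alpha_m$ be the coordinates of $\kappa$. The kernel $\mathcal W$ is degenerate, meaning that it has mean zero in each argument. Truncating its expansion in $L^2$ and applying the central limit theorem, as in [vdV98, §12.3], gives
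$$\Big(\frac1n\sum_{i<j}\mathcal W_{ij},\ \frac1{\sqrt n}\sum_i\kappa_i\Big)\xrightarrow{d}\Big(\frac12\sum_m\beta_m(\zeta_m^2-1),\ \sum_m\alpha_m\zeta_m\Big),$$
with independent standard normals $\zeta_m$.

Step 4 provides events $E_n$, determined by the $Z_i'$, such that $\Pr(E_n)\to1$ and $\mathbf 1_{E_n}J_n(1+I_n)$ is uniformly integrable. Weighting by the limit of $J_n$ makes the $\zeta_m$ independent $\mathcal N(0,(1-\beta_m)^{-1})$ variables. Consequently, for some $\omega\in(0,\infty)$,
$$\mathbb E[\mathbf 1_{E_n}J_n]\to\omega,\qquad
\mathbb E_{\mathbb Q}[\mathbf 1_{E_n}L^2]\to\omega\exp\Big\{\frac12\sum_m\frac{\alpha_m^2\beta_m}{1-\beta_m}\Big\}=\omega\, e^{\|\mu-\mu'\|^2}.\tag{A.7}$$
The last equality is (A.6).

**Step 4: uniform integrability.** Since $0\le I_n\le\exp(n^{-1/2}\sum_i\kappa_{n,i})$, Hoeffding's lemma bounds every moment of $I_n$. It remains to bound $\mathbb E[\mathbf 1_{E_n}J_n^{s}]$ for some $s>1$.

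In case (b), $J_n\le\exp(n^{-1}\sum_{i<j}G_{ij})$ for a degenerate symmetric kernel $G$ with $\|G\|_\infty\le2c_0$. For every bounded degenerate symmetric kernel,
$$\Pr\Big(\Big|\frac1n\sum_{i<j}G_{ij}\Big|>t\Big)\le c_1e^{-c_2t/\|G\|_\infty},$$
with universal constants [AG93, Proposition 2.3]. So $\mathbb EJ_n^2$ is bounded if $c_0$ is small, and $E_n$ can be the whole space.

In case (a), the variables $\eta_i=\xi_i\xi_i'$ are independent signs. We have $J_n\le\exp(\eta^\top A\eta/2)$, where $A_{ij}=\lambda^2b_{ij}/(1-b_{ij})$ and $A_{ii}=0$. Note that $\|A\|_F^2\le C$ for a constant $C$. Choose $\gamma\in(\rho\lambda^2,1)$ and let $E_n=\{\|A\|_{\rm op}\le\gamma\}$. For fixed $j$,
$$\mathbb E\operatorname{tr}A^{2j}\to\operatorname{tr}(\lambda^2W')^{2j}\le\|\lambda^2W'\|_2^2\,(\rho\lambda^2)^{2j-2}.$$
Markov's inequality, with $j$ arbitrarily large, gives $\Pr(E_n)\to1$.

Let $A_1$ and $A_2$ be the spectral parts of $A$ with eigenvalues in $(\epsilon,\infty)$ and $[-\epsilon,\epsilon]$. Then $\eta^\top A\eta\le\eta^\top A_1\eta+\eta^\top A_2\eta$. The rank of $A_1$ is at most $C/\epsilon^2$. Since $\operatorname{tr}A=0$, we also have $|\operatorname{tr}A_2|\le C/\epsilon$.

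Fix $1<s<s'<1/\gamma$. Gaussian linearization and $\cosh t\le e^{t^2/2}$ give, on $E_n$,
$$\mathbb E_\eta\, e^{s'\eta^\top A_1\eta/2}\le\det(I-s'A_1)^{-1/2}\le(1-s'\gamma)^{-C/(2\epsilon^2)}.$$
The Hanson–Wright inequality [RV13] gives, for a universal $c>0$,
$$\Pr\nolimits_\eta\big(|\eta^\top A_2\eta-\operatorname{tr}A_2|>t\big)\le2\exp\{-c\min(t^2/C,\ t/\epsilon)\}.$$
So any prescribed exponential moment of $\eta^\top A_2\eta$ is bounded once $\epsilon$ is small enough. Hölder's inequality now bounds $\mathbb E[\mathbf 1_{E_n}J_n^s]$.

**Step 5: the paths account for the whole second moment.** Given $(Z_i',\xi_i,\xi_i')_{i\le n}$, weight the $\mathbb Q$-law of the network by $r_\xi r_{\xi'}/J_n$. The result is a probability law under which links are independent, with probabilities
$$b_{ij}\{1+D(\xi_i,\xi_j)\}\{1+D(\xi_i',\xi_j')\}\{1+O(1/n)\}.$$
Dropping the last factor costs $O(n^{-3})$ in squared Hellinger distance per pair, hence $o(1)$ in total variation.

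What remains is a network of the kind in Section 3, with $K$ replaced by $K\otimes(1+D)$. It has the same $N_k$. With observation density $p$ or $p'$, neither of which involves $\xi'$, the limiting mean of $S$ is still $\mu$ or $\mu'$. Apply Lemma A.1(b) to this network, and use the uniform integrability of $\mathbf 1_{E_n}J_n$. For every test function $F$, we obtain
$$\mathbb E_{\mathbb Q}[\mathbf 1_{E_n}LL'F(S)]\to\omega\,\mathbb EF(\mu+\boldsymbol\zeta),\qquad
\mathbb E_{\mathbb Q}[\mathbf 1_{E_n}L'^2F(S)^2]\to\omega\,\mathbb EF(\mu'+\boldsymbol\zeta)^2 .$$

Let $\Gamma$ be the likelihood ratio of $\mu+\boldsymbol\zeta$ with respect to $\mu'+\boldsymbol\zeta$. Its second moment is $e^{\|\mu-\mu'\|^2}$. Combining the last display with (A.7) gives
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{E_n}\{L-L'F(S)\}^2\big]\to\omega\,\mathbb E\big[(\Gamma-F)^2(\mu'+\boldsymbol\zeta)\big].$$
Test functions are dense in $L^2$, so the right side can be made arbitrarily small. The complement of $E_n$ contributes at most $(1+\|F\|_\infty)\Pr(E_n^c)$ to $\mathbb E_{\mathbb Q}|L-L'F(S)|$. The Cauchy–Schwarz inequality therefore gives $\mathbb P\preceq\mathbb P'$, and (A.5) follows.

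**Step 6: the risk bound.** Fix a finitely supported prior $(\nu_h)$. For each $h$ in its support, choose $F_h$ as in (A.5), with accuracy $\epsilon$. Every estimator has Bayes risk at least
$$\mathbb E_*\inf_{t\in\mathbb R}\sum_h\nu_hF_h(S)\,\ell\big(t-h\sqrt{V_0}\big)-\epsilon-o(1).$$
The infimum is a test function of $S$, so in the limit we may replace $S$ by $\boldsymbol\zeta$.

Let $\Gamma_h$ be the likelihood ratio of $\mu(h)+\boldsymbol\zeta$ with respect to $\boldsymbol\zeta$. Integrating test functions against $\mathbb P_h-F_h(S)\mathbb P_*$ and passing to the limit shows that $\mathbb E|\Gamma_h-F_h|(\boldsymbol\zeta)\le\epsilon$. Letting $\epsilon\to0$, the lower limit of the maximal risk is at least the Bayes risk for observing $\mu(h)+\boldsymbol\zeta$.

By (A.4), the first block of $\mu(h)$ is $h(\sqrt{N_k}\,y_k)_{k\ge0}$. The second block does not depend on $h$. The third has norm $O(h^2/a^2)$, so its effect vanishes as $a\to\infty$. Since $\sum N_ky_k^2=1/M$, the remaining experiment is equivalent to observing one $\mathcal N(h,M)$ variable.

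Finally, take the supremum over finitely supported priors. Because $\ell$ is bounded and uniformly continuous, this gives the minimax risk for estimating $h\sqrt{V_0}$ in the normal location model. That risk is $\mathbb E\,\ell(\sqrt{MV_0}\,\zeta)$ [vdV98, Chapter 8]. ∎

### A.5 Proof of Theorem 5.4

We use Turán's first main theorem [Tur84]. It states that if $|z_1|,\dots,|z_J|\ge1$ and $L\ge J$, then for any coefficients $b_j$,
$$\Big|\sum_jb_j\Big|\le\Big(\frac{2eL}{J}\Big)^J\max_{L-J<k\le L}\Big|\sum_jb_jz_j^k\Big|.$$

Under Assumption 1(i), $\langle T_c,K^kV_c\rangle$ is a combination of the sequences $\lambda^k$ with $\lambda\in\Lambda$. Hence
$$\Delta_k(V)=\tilde C_k(V)-\langle T_c,K^kV_c\rangle$$
is a sum of at most $2R$ exponentials, whose bases have modulus at least $\lambda_0$.

Let $\mathcal E_n=\max_k\sqrt{n_k}\,|\hat C_k(V)-C_k(V)|$, with all maxima taken over $L-2R<k\le L$. The true sequence is a candidate in the fit, so $\sqrt{n_k}|\Delta_k(V)|\le2\mathcal E_n+1$ on this range. Turán's theorem with $J=2R$ gives
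$$\sqrt n\,|\Delta_0(V)|\le(eL/R)^{2R}\,(2\mathcal E_n+1)\,\max_k\big(\lambda_0^{2k}n_k/n\big)^{-1/2}.\tag{A.8}$$
For fixed $L$, this is $O_P(1)$ by (A.2). By (4.1),
$$\hat\psi_L-\psi=\frac{(\hat C_0-C_0)(Y-\psi T)-\Delta_0(Y)+\psi\Delta_0(T)}{\mathbb E\operatorname{Var}(T\mid X)+o_P(1)},$$
which proves the first claim.

Now take any sequence of laws with $\delta_n\to0$. As in Section A.2, $\mathcal E_n$ converges in law to the largest absolute value of $2R$ centered normals, with variances bounded independently of $L$. By (A.1), the last factor in (A.8) converges to a number at most $c_H^{-1/2}(\rho\lambda_0^2)^{-(L-2R)/2}$. This decays exponentially in $L$. So for every $\epsilon>0$,
$$\lim_{L\to\infty}\limsup_n\Pr\big(\sqrt n\,|\Delta_0(V)|>\epsilon\big)=0,$$
with a bound that does not depend on the sequence of laws. The remaining term of $\sqrt n(\hat\psi_L-\psi)$ converges to $\mathcal N(0,V_0)$ by Section A.2. Since $\ell$ is bounded and uniformly continuous, the second claim follows. ∎
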